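# On the Largest Useful Number of Variables for Hotelling's $T^2$-test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hotelling's $T^2$-test can gain power when variables are discarded. Perlman asked whether the most powerful subset, chosen by an oracle who knows the alternative, is often very small. We ask how large it can ever be. Consider $N$ normal observations on any number of uncorrelated variables, any nonzero mean vector, and any test size $\alpha\le\frac12$. The oracle's subset has at most $\lceil N/2\rceil$ members whenever its power is at most $1-\alpha$, and the threshold $1-\alpha$ cannot be raised. With no condition on the power it has fewer than $cN+2$ members, where $c=.534\ldots$ is best possible. For totally positive (MTP$_2$) normal distributions the best constant is $\frac34$. More generally, the best constant is found under any given bound on the eigenvalues of the standardized inverse covariance matrices of the subsets. The proofs rest on an exact formula for the noncentrality needed to compensate for an increase in dimension.

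**1. Introduction.** This paper concerns the size of the most powerful subset of variables for Hotelling's $T^2$-test. Notation is fixed in §1.1, and the oracle of Perlman [P] is recalled in §1.2. The question and its answer are described in §1.3.

*1.1. The noncentral $f$-distribution.* For real $m,n>0$ and $\lambda\ge0$, write $f_{m,n}(\lambda)=\chi_m^2(\lambda)/\chi_n^2$, with independent numerator and denominator. Let $f_{m,n}^\alpha$ be the upper $\alpha$-quantile of $f_{m,n}\equiv f_{m,n}(0)$. The power $\pi_\alpha(\lambda;m,n)=\Pr[f_{m,n}(\lambda)>f_{m,n}^\alpha]$ satisfies

$$1-\pi_\alpha(\lambda;m,n)=e^{-\lambda/2}\sum_{k=0}^\infty\frac{(\lambda/2)^k}{k!}\,I_x\big(\tfrac m2+k,\tfrac n2\big),\qquad x=\frac{f_{m,n}^\alpha}{1+f_{m,n}^\alpha},\tag{1}$$

where $I_x(a,b)$ is the Beta$(a,b)$ distribution function. It increases strictly from $\alpha$ to 1 as $\lambda$ increases from 0 to $\infty$.

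*1.2. The oracle subset.* A sample of size $N\ge3$ is drawn from $N_p(\mu,\Sigma)$, with $\Sigma$ positive definite, in order to test $\mu=0$. Let $R$ be the correlation matrix and let $\gamma_j=\mu_j/\sqrt{\sigma_{jj}}$. Let $\bar X$ be the sample mean and $S$ the matrix of centered sums of squares and products.

We allow $p\ge N$, and let $\Omega$ consist of the subsets $\omega\subseteq\{1,\dots,p\}$ with $1\le|\omega|\le N-1$. With subscripts denoting subvectors and principal submatrices,

$$T_\omega^2=N\bar X_\omega'S_\omega^{-1}\bar X_\omega\sim f_{|\omega|,N-|\omega|}(\Lambda_\omega),\qquad\Lambda_\omega=N\gamma_\omega'R_\omega^{-1}\gamma_\omega.\tag{2}$$

For $\gamma\ne0$, an *oracle subset* $\hat\omega\equiv\hat\omega_\alpha(\gamma,R)$ is any $\omega\in\Omega$ that maximizes $\pi_\alpha(\Lambda_\omega;|\omega|,N-|\omega|)$. The maximum is denoted by $\hat\pi$.

*1.3. How many variables can the oracle use?* Perlman [P, §5] proposed the study of the regions $A_\alpha(i)=\{(\gamma,R):|\hat\omega|=i\}$, and asked whether they are substantial for $i=1,2$. We look at the other end of the scale. For a given kind of correlation matrix, how large can $i$ be before no mean vector at all lies in $A_\alpha(i)$? Larger subsets can be excluded from a search without any knowledge of $\gamma$.

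Some condition on $R$ is needed. Take $p=N-1$, equal $\gamma_j$, and a common correlation decreasing to $-1/(p-1)$. The full set is then the only one whose noncentrality is unbounded, so eventually $|\hat\omega|=N-1$.

The appropriate condition is spectral. Let $C_\omega$ be $R_\omega^{-1}$ rescaled to have unit diagonal, so that its off-diagonal entries are the negatives of the partial correlations within $\omega$. Define

$$\kappa_\omega=\text{largest eigenvalue of }C_\omega,\qquad\kappa(R)=\max_{\omega\in\Omega}\kappa_\omega\ge1.\tag{3}$$

Also define

$$h(u)=\int_0^1\frac{v\,dv}{1+uv}=\frac{u-\log(1+u)}{u^2},\qquad c(\kappa)=\sup_{u\ge0}\frac{\kappa-h(u)}{\kappa+uh(u)}.\tag{4}$$

Theorem 4.3 states that if $\alpha\le\frac12$ and $\kappa(R)\le\kappa$, then for all $N\ge3$, all $p$, and all $\gamma\ne0$,

$$|\hat\omega|<c(\kappa)N+2,\tag{5}$$

$$\hat\pi\le1-\alpha\ \Rightarrow\ |\hat\omega|\le\big\lceil\big(1-\tfrac1{2\kappa}\big)N\big\rceil.\tag{6}$$

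For each $\kappa\ge1$ and each fixed $\alpha<\frac12$, neither coefficient of $N$ can be lowered (Example 5.3). The two coefficients agree exactly when $\kappa\ge\frac32$; see Table 1.

| $\kappa$ | 1 | 1.1 | 1.25 | 1.5 | 2 | 5 |
|---|---|---|---|---|---|---|
| $c(\kappa)$ | .534 | .564 | .606 | .667 | .750 | .900 |
| $1-\frac1{2\kappa}$ | .500 | .545 | .600 | .667 | .750 | .900 |

Table 1: The largest limiting value of $|\hat\omega|/N$ when $\kappa(R)\le\kappa$ and $\alpha<\frac12$, without and with the restriction $\hat\pi\le1-\alpha$. The first three values of $c(\kappa)$ were found numerically.

Uncorrelated variables have $\kappa(R)=1$, and MTP$_2$ variables have $\kappa(R)<2$. For instance, let $N=100$ and $\alpha=.05$. The oracle never uses more than 55 uncorrelated variables, and it uses at most 50 unless its power exceeds .95. It never uses more than 76 MTP$_2$ variables.

The fraction $\frac12$ has appeared before. Lopes, Jacob, and Wainwright [LJW, §3.3] obtained it as the asymptotically optimal relative dimension of a random projection. They maximized the local power approximation of Bai and Saranadasa [BS], with noncentrality proportional to dimension. By contrast, (5) and (6) concern the exact power in finite samples, for arbitrary mean vectors.

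Our results also show where the fraction $\frac12$ fails. For uncorrelated variables with equal effects and fixed oracle power $1-\beta$, Example 5.2 gives

$$|\hat\omega|=\frac N2+(z_\beta-z_\alpha)\sqrt{\frac N{18}}+o(\sqrt N)\tag{7}$$

as $N\to\infty$ with $p\ge N-1$, where $z_\alpha$ is the upper standard normal quantile. If instead the common value of $N\gamma_j^2$ is fixed, then $|\hat\omega|/N$ has a limit strictly above $\frac12$.

Section 2 derives a formula for the price of a variable, and Section 3 bounds that price from below. The inequalities (5) and (6) are proved in Section 4, and their sharpness in Section 5. Further earlier work is discussed in the Appendix.

**2. The price of an additional variable.** Fix $N$ and $\alpha\in(0,1)$. Treat $m\in(0,N)$ as a real variable, put $n=N-m$, and abbreviate $\pi(\lambda,m)=\pi_\alpha(\lambda;m,n)$. For $\lambda>0$ define the *price*

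$$r\equiv r(\lambda,m)=-\frac{\partial\pi/\partial m}{\lambda\,\partial\pi/\partial\lambda}.\tag{8}$$

For $P\in(\alpha,1)$, let $\lambda_P(m)$ solve $\pi(\lambda,m)=P$. By implicit differentiation,

$$\frac d{dm}\log\lambda_P(m)=r(\lambda_P(m),m).\tag{9}$$

Thus $r$ is the relative increase in noncentrality, per added variable, that keeps the power constant.

Throughout we write

$$a=\frac m2,\quad b=\frac n2,\quad s=\frac N2,\quad y=\frac mN,\quad f=f_{m,n}^\alpha,\quad F=\frac{bf}a,\quad x=\frac f{1+f},\quad\zeta=\frac{\lambda x}2.$$

Here $F$ is the usual normalized critical value. Also put $d_{a,b}(z)=z^a(1-z)^b/B(a,b)$.

**Lemma 2.1.** For $a,b>0$ and $0<x<1$,

$$\Big(\frac\partial{\partial b}-\frac\partial{\partial a}\Big)I_x(a,b)=d_{a,b}(x)Q_{a,b}(x),\qquad Q_{a,b}(x):=\int_0^1\!\!\int_0^1\frac{(1-v)^{a-1}(1-w)^{b-1}}{xv+(1-x)w}\,dv\,dw.$$

**Proof.** Let $(Z_1,Z_2-Z_1,1-Z_2)$ have the Dirichlet$(a,\epsilon,b)$ distribution. Then $I_x(a,b+\epsilon)-I_x(a+\epsilon,b)=\Pr[Z_1\le x<Z_2]$. After division by $\epsilon$, this equals

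$$\frac{\Gamma(a+b+\epsilon)}{\Gamma(a)\Gamma(b)\Gamma(1+\epsilon)}\iint_{0<z_1<x<z_2<1}z_1^{a-1}(z_2-z_1)^{\epsilon-1}(1-z_2)^{b-1}\,dz_1dz_2.$$

Let $\epsilon\downarrow0$, using monotone convergence in the integral. Then substitute $z_1=x(1-v)$ and $1-z_2=(1-x)(1-w)$. $\square$

Set $q_j=(s+j)/(a+j)$. Define the Kummer function $M={}_1F_1(s;a;\cdot)$ and a random variable $J$ by

$$M(z)=\sum_{k=0}^\infty q_0\cdots q_{k-1}\frac{z^k}{k!},\qquad\Pr[J=k]=\frac{q_0\cdots q_{k-1}\,\zeta^k}{k!\,M(\zeta)},\qquad\nu=\mathrm EJ.\tag{10}$$

The law of $J$ is that of the Poisson index in (1), given that the test statistic equals its critical value.

**Proposition 2.2.** For all $\lambda>0$ and $0<m<N$,

$$r=\frac{\mathrm E[H(J)]}{2\,\mathrm E[J/(s+J-1)]},\tag{11}$$

where

$$H(k)=\int_0^1\!\!\int_0^1\frac{f\,[1-(1-v)^k]}{fv+w}(1-v)^{a-1}(1-w)^{b-1}\,dv\,dw.\tag{12}$$

**Proof.** Write $d_k=d_{a+k,b}(x)$ and $Q_k=Q_{a+k,b}(x)$. Then $d_k=d_0q_0\cdots q_{k-1}x^k$ and $H(k)=x(Q_0-Q_k)$.

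Vary $a$ with $a+b=s$ fixed. Differentiating $I_x(a,b)=1-\alpha$ and using Lemma 2.1, we obtain $dx/da=x(1-x)Q_0$. The total derivative of $I_x(a+k,b)$ is therefore $d_k(Q_0-Q_k)$. These derivatives grow at most polynomially in $k$, locally uniformly in $a$, so (1) may be differentiated termwise:

$$-2\frac{\partial\pi}{\partial m}=\frac{e^{-\lambda/2}d_0M(\zeta)}x\,\mathrm E[H(J)].$$

Next, the standard recurrence for the incomplete beta function gives, for $k\ge1$,

$$I_x(a+k-1,b)-I_x(a+k,b)=\frac{d_{k-1}}{a+k-1}=\frac{d_k}{x(s+k-1)}.$$

Differentiating (1) in $\lambda$ therefore yields

$$\lambda\frac{\partial\pi}{\partial\lambda}=\frac{e^{-\lambda/2}d_0M(\zeta)}x\,\mathrm E\Big[\frac J{s+J-1}\Big].$$

Division gives (11). $\square$

The next lemma locates $J$. Bounds like (13) for ratios of Kummer functions are known; cf. Segura [Se]. A short proof is included.

**Lemma 2.3.** We have $\mathrm EJ^2\le\nu^2+\nu$, the function $M$ is log-concave on $(0,\infty)$, and

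$$\nu(a+\nu-1)\le\zeta(s+\nu)\le\nu(a+\nu).\tag{13}$$

**Proof.** By (10), $\mathrm E[Jg(J-1)]=\zeta\,\mathrm E[q_Jg(J)]$ for every polynomial $g$. Since $q_j$ decreases in $j$,

$$\mathrm E[J(J-1)]=\zeta\,\mathrm E[q_JJ]\le\zeta\,\mathrm E[q_J]\,\mathrm EJ=\nu^2.$$

This says that $M''M\le(M')^2$ at $\zeta$, and $\zeta>0$ is arbitrary. The choice $g(j)=a+j$ gives $\zeta(s+\nu)=(a-1)\nu+\mathrm EJ^2$. Now use $\nu^2\le\mathrm EJ^2\le\nu^2+\nu$. $\square$

Formula (11) has an elementary approximation whose relative error is bounded uniformly in $\alpha$ and $\lambda$. Let $\varphi(z)=z\log z/(z-1)$, with $\varphi(1)=1$, and put

$$W(F,u)=\int_0^\infty\!\!\int_0^\infty\frac{Fe^{-\xi-\eta}}{F\xi+\eta}\,\frac{1-e^{-u\xi}}u\,d\xi\,d\eta=\frac1u\Big[\varphi(F)-\varphi\Big(\frac F{1+u}\Big)\Big].\tag{14}$$

The integral is evaluated by taking $F\xi+\eta$ and $F\xi/(F\xi+\eta)$ as new variables. At $u=0$ it is defined by continuity.

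The integral shows that $W$ increases in $F$, that $W$ is decreasing and convex in $u$, and that $uW$ is concave in $u$. Also $W(1,u)=h(u)$.

**Proposition 2.4.** Suppose that $\epsilon:=1/\min(m,n)<1$. Let $u$ be the positive root of

$$u(1+u)=\frac\lambda m\cdot\frac{F(1+yu)}{1-y+yF}.\tag{15}$$

Then

$$\frac{1-\epsilon}{(1+4\epsilon)^2}\le\frac{(1-y)\,mr}{(1+yu)\,W(F,u)}\le\frac{1+\epsilon}{(1-\epsilon)^2}.\tag{16}$$

**Proof.** In (12) substitute $v=1-e^{-\xi}$ and $w=1-e^{-\eta}$. Since $fv+w\le f\xi+\eta$, rescaling $\xi$ by $a$ and $\eta$ by $b$ gives

$$H(k)\ge\frac k{ab}W\Big(F,\frac ka\Big).\tag{17}$$

This inequality holds for all $m,n>0$. In the other direction, $fv+w\ge(f\xi+\eta)e^{-(\xi+\eta)/2}\ge(f\xi+\eta)e^{-\epsilon(a\xi+b\eta)}$. The same rescaling, with $a$ and $b$ multiplied by $1-\epsilon$, and the monotonicity of $W$ give

$$H(k)\le\frac k{(1-\epsilon)^2ab}W\Big(F,\frac ka\Big).\tag{18}$$

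We apply Jensen's inequality to $J$ and to its size-biased version, whose mean is $\mathrm EJ^2/\nu\le\nu+1$. This gives

$$\nu W\Big(F,\frac{\nu+1}a\Big)\le\mathrm E\Big[JW\Big(F,\frac Ja\Big)\Big]\le\nu W\Big(F,\frac\nu a\Big),\qquad\frac\nu{s+\nu}\le\mathrm E\Big[\frac J{s+J-1}\Big]\le\frac\nu{s+\nu-1}.$$

Equation (15) says that $au$ is the positive zero of $k(a+k)-\zeta(s+k)$. This quadratic equals $(k-au)(k+k_1)$ for some $k_1>0$. By (13) its value at $\nu$ lies in $[0,\nu]$, so $au\le\nu\le au+1$. Combining these facts with (11), (17), and (18),

$$\frac{N-2+mu}{mn}W(F,u+4\epsilon)\le r\le\frac{N+2+mu}{(1-\epsilon)^2mn}W(F,u).$$

Finally, for $\delta>0$,

$$\frac{1-e^{-(u+\delta)\xi}}{u+\delta}=\int_0^\xi e^{-(u+\delta)v}dv\ge e^{-\delta(\xi+\eta)}\,\frac{1-e^{-u\xi}}u.$$

Rescaling in (14) then gives $(1+\delta)^2W(F,u+\delta)\ge W(F,u/(1+\delta))\ge W(F,u)$. Since $2/N\le\epsilon$, (16) follows. $\square$

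**3. Some exact power comparisons.** In this section $m\ge n$ and $\alpha\le\frac12$. We first translate the condition "power at most $1-\alpha$" into a statement about the likelihood ratio at the critical value. Part (a) below is the familiar inequality between the median and mean of a beta distribution. The comparison of tails used to prove it is in the spirit of van Zwet [Z].

**Lemma 3.1.** Let $m\ge n$, $\alpha\le\frac12$, and $\lambda>0$.

(a) $F\ge1$; in particular $f\ge1$.

(b) If $\pi(\lambda,m)\le1-\alpha$, then $M(\zeta)\ge e^{\lambda/2}$.

**Proof.** Let $\psi_0$ and $\psi_1$ be the densities of $\log f_{m,n}$ and $\log f_{m,n}(\lambda)$. With $z=e^\ell/(1+e^\ell)$,

$$\psi_0(\ell)=d_{a,b}(z),\qquad\psi_0'(\ell)=s(y-z)\psi_0(\ell),\qquad\frac{\psi_1(\ell)}{\psi_0(\ell)}=e^{-\lambda/2}M\Big(\frac{\lambda z}2\Big).\tag{19}$$

For $0<v\le\max\psi_0$, let $z_-(v)\le y\le z_+(v)$ solve $d_{a,b}(z)=v$. Since $y\ge\frac12$, for $0<\delta<1-y$ we have

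$$\frac d{d\delta}\log\frac{d_{a,b}(y-\delta)}{d_{a,b}(y+\delta)}=\frac{s\delta}{(y+\delta)(1-y-\delta)}-\frac{s\delta}{(y-\delta)(1-y+\delta)}\ge0.$$

Hence $d_{a,b}(y-\delta)\ge d_{a,b}(y+\delta)$, and so $y-z_-(v)\ge z_+(v)-y$. By (19), the left and right tails of $\psi_0$ cut off at height $v$ have masses

$$T_\pm(v)=\int_0^v\frac{dw}{s\,|z_\pm(w)-y|}.$$

Thus $T_-(v)\le T_+(v)$. At $v=\max\psi_0$ this gives $\Pr[f_{m,n}>a/b]\ge\frac12\ge\alpha$, which proves (a).

For (b), put $\beta=1-\pi(\lambda,m)\in[\alpha,1-\alpha)$. Let $\ell_1=\log f$, and let $\ell_0<\ell_1$ be the lower $\beta$-quantile of $\psi_0$. By (a), $\ell_1$ is not to the left of the mode. So at $v=\psi_0(\ell_1)$ we have $T_-(v)\le T_+(v)=\alpha\le\beta$. Therefore $\ell_0$ lies between the two points of height $v$, and

$$\psi_0(\ell_0)\ge\psi_0(\ell_1).\tag{20}$$

Let $\Delta=\ell_1-\ell_0$. The densities $\psi_1(\ell)$ and $\psi_0(\ell-\Delta)$ both assign mass $\beta$ to $(-\infty,\ell_1)$. Their ratio is a constant multiple of

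$$M(\lambda z/2)\,[1-(1-e^{-\Delta})z]^s,$$

which is log-concave in $z$ by Lemma 2.3. If the ratio were less than 1 at $\ell_1$, it would be less than 1 throughout one of the two half-lines ending at $\ell_1$. This contradicts the equality of masses.

Hence $\psi_1(\ell_1)\ge\psi_0(\ell_0)$. Together with (20) and (19), this proves (b). $\square$

**Proposition 3.2.** Let $m\ge n$, $\alpha\le\frac12$, and $\lambda>0$. Then

$$r\ge\frac1{mn}\inf_{u\ge0}\,(N-2+mu)h(u).\tag{21}$$

If in addition $\pi(\lambda,m)\le1-\alpha$, then

$$r>\frac N{2mn}.\tag{22}$$

**Proof.** By (17) and Lemma 3.1(a), $H(k)\ge kh(k/a)/(ab)$. By (11), $r\ge\inf_{k\ge1}(s+k-1)H(k)/(2k)$. These two inequalities give (21).

For (22), put

$$L=\mathrm E\sum_{j=0}^{J-1}\frac1{a+j}=\sum_{j=0}^\infty\frac{\Pr[J>j]}{a+j},\qquad\bar q=\frac1\nu\,\mathrm E\sum_{j=0}^{J-1}q_j=1+\frac{bL}\nu.$$

From (10), the inequality $1/z\ge e^{1-z}$, and Jensen's inequality,

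$$\frac{e^{\zeta\bar q}}{M(\zeta)}=\mathrm E\prod_{j=0}^{J-1}\frac{\bar q}{q_j}\ge\exp\Big\{\mathrm E\sum_{j=0}^{J-1}\Big(1-\frac{q_j}{\bar q}\Big)\Big\}=1.$$

Lemma 3.1(b) now gives $\zeta\bar q\ge\lambda/2=\zeta(1+1/f)$, that is,

$$\nu/L\le bf.\tag{23}$$

Let $V$ and $V_0$ be independent random variables on $(0,1)$ with

$$\Pr[V>v]=\sum_{j=0}^\infty\frac{\Pr[J>j]}{L(a+j)}(1-v)^{a+j},\qquad\Pr[V_0>v]=(1-v)^b.$$

The density of $V$ is $(1-v)^{a-1}\mathrm E[1-(1-v)^J]/(Lv)$, so by (12),

$$\mathrm E[H(J)]=\frac Lb\,\mathrm E\Big[\frac{fV}{fV+V_0}\Big].\tag{24}$$

In the mixture defining $V$, the exponent $a+j$ has mean $\nu/L$. Apply Jensen's inequality, then (23), then Bernoulli's inequality with $f\ge1$:

$$\Pr[fV>v]\ge(1-v/f)^{\nu/L}\ge(1-v/f)^{bf}\ge(1-v)^b,\qquad0<v<1.$$

Thus $fV$ is stochastically at least as large as $V_0$. If $fV$ were replaced by an independent copy of $V_0$, the expectation on the right of (24) would equal $\frac12$ by symmetry. Hence $\mathrm E[H(J)]\ge L/(2b)$.

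Finally, for $k\ge1$,

$$\sum_{j=0}^{k-1}\frac1{a+j}\ge\frac{2k}{2a+k-1}\ge\frac sa\cdot\frac k{s+k-1}.$$

The first inequality follows from convexity and is strict for $k\ge2$. The second is equivalent to $(2a-s)(k-1)\ge0$. Therefore $L>(s/a)\,\mathrm E[J/(s+J-1)]$, and (11) gives $r>s/(4ab)=N/(2mn)$. $\square$

**4. Some bounds for the oracle subset.** We now compare the price of a variable with the contribution of the least useful member of a subset. First we record the properties of $c(\kappa)$. By (4), it is the least number $c$ such that

$$(1+cu)h(u)\ge\kappa(1-c)\quad\text{for all }u\ge0.\tag{25}$$

**Lemma 4.1.** For $\kappa\ge1$ we have $1-\frac1{2\kappa}\le c(\kappa)<1$, with equality on the left if and only if $\kappa\ge\frac32$. Moreover $.534<c(1)\le.535$.

**Proof.** The lower bound is the value at $u=0$ in (4). The integral in (4) shows that $(1+u)h(u)$ increases from $\frac12$ and that $uh(u)<1$. Hence

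$$1-c(\kappa)=\inf_{u\ge0}\frac{(1+u)h(u)}{\kappa+uh(u)}\ge\frac1{2(\kappa+1)}.\tag{26}$$

For $c=1-\frac1{2\kappa}$, condition (25) reads $(1+cu)h(u)\ge\frac12$. Jensen's inequality for the density $2v$ gives $h(u)\ge\frac12(1+\frac23u)^{-1}$, so the condition holds if $c\ge\frac23$. Since $h'(0)=-\frac13$, it fails for small $u$ if $c<\frac23$.

Now let $\kappa=1$. The choice $u=2.25$ in (4) gives $.53407\ldots$. Condition (25) says that

$$u-\log(1+u)-\frac{(1-c)u^2}{1+cu}\ge0.$$

The left side vanishes at 0, and its derivative has the sign of $(2c-1)+(c^2+3c-2)u+c(2c-1)u^2$. For $c=.535$ it therefore suffices to check the larger zero of this quadratic, $u=1.942\ldots$. The value there is $.0028\ldots>0$. $\square$

**Proposition 4.2.** Let $\alpha\le\frac12$. Suppose that $\omega\in\Omega$ has $k$ members, $\Lambda_\omega>0$, and $\kappa_\omega\le\kappa$. Let $P=\pi(\Lambda_\omega,k)$. Assume either

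(i) $k\ge c(\kappa)N+2$, or

(ii) $k\ge(1-\frac1{2\kappa})N+1$ and $P\le1-\alpha$.

Then deleting a suitable single variable from $\omega$ strictly increases the power.

**Proof.** Put $\Theta=R_\omega^{-1}$ and let $D$ be its diagonal part. The partitioned inverse formula gives $\Lambda_\omega-\Lambda_{\omega\setminus j}=N(\Theta\gamma_\omega)_j^2/\Theta_{jj}$. Since $\Theta^{1/2}D^{-1}\Theta^{1/2}$ has the same eigenvalues as $C_\omega$,

$$\sum_{j\in\omega}(\Lambda_\omega-\Lambda_{\omega\setminus j})=N\gamma_\omega'\Theta D^{-1}\Theta\gamma_\omega\le\kappa\Lambda_\omega.$$

So $\Lambda_{\omega\setminus j}\ge(1-\kappa/k)\Lambda_\omega$ for some $j$. As $\Lambda_\omega=\lambda_P(k)$, it suffices to prove

$$\frac{\lambda_P(k-1)}{\lambda_P(k)}<1-\frac\kappa k.\tag{27}$$

Under either assumption $k-1\ge N/2$, so Proposition 3.2 applies for $k-1\le m\le k$.

Assume (i), and put $c=c(\kappa)$ and $G=(1-c)(N-2)$. For $m\ge k-1$ we have $N-2+mu\ge(N-2)(1+cu)$. Hence $r\ge\kappa G/[m(N-m)]$ by (21) and (25). This lower bound is convex in $m$, so (9) and $e^z>1+z$ give

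$$\frac{\lambda_P(k)}{\lambda_P(k-1)}>1+\frac{\kappa G}{(k-\frac12)(N-k+\frac12)}.\tag{28}$$

Lemma 4.1 implies that $c\ge\frac12$ and $(1-c)(\kappa-\frac12)\le c/2$. Thus $G(\kappa-\frac12)\le\frac12(k-\frac12)$, and

$$G\,\frac{k-\kappa}{k-\frac12}\ge G-\tfrac12\ge N-cN-\tfrac32\ge N-k+\tfrac12.$$

It follows that $k>\kappa$ and that the right side of (28) is at least $k/(k-\kappa)$. This proves (27).

Assume (ii). Integrating (22) by means of (9), then using the arithmetic-geometric mean inequality, we obtain

$$\frac{\lambda_P(k-1)}{\lambda_P(k)}<\sqrt{\Big(1-\frac1k\Big)\Big(1-\frac1{N-k+1}\Big)}\le1-\frac{N+1}{2k(N-k+1)}.$$

Since $N-k+1\le N/(2\kappa)$, (27) holds again. $\square$

If $\gamma\ne0$, an oracle subset has positive noncentrality and cannot be improved. It therefore satisfies neither (i) nor (ii), which proves the main result.

**Theorem 4.3.** Let $N\ge3$, $0<\alpha\le\frac12$, and $\gamma\ne0$. Let $\hat\omega$ be any oracle subset, and suppose that $\kappa_{\hat\omega}\le\kappa$, as is the case if $\kappa(R)\le\kappa$. Then

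$$|\hat\omega|<c(\kappa)N+2.$$

If also $\hat\pi\le1-\alpha$, then $|\hat\omega|\le\lceil(1-\frac1{2\kappa})N\rceil$. $\square$

**Example 4.4.** Let $\alpha\le\frac12$, and let $p$ and $\gamma\ne0$ be arbitrary.

*Case 1: $R=I_p$.* Here $|\hat\omega|<.535N+2$, and $|\hat\omega|\le\lceil N/2\rceil$ if $\hat\pi\le1-\alpha$. If $.535N+2\le p<N$, then at every $\gamma\ne0$ the overall $T^2$-test is less powerful than some test on $p-1$ of the variables.

*Case 2: all correlations equal $\rho\in[0,1)$.* For any feasible common correlation $\rho$ and $|\omega|=k\ge2$, the eigenvalues of $C_\omega$ are

$$\frac{1+(k-1)\rho}{1+(k-2)\rho}\qquad\text{and}\qquad\frac{1-\rho}{1+(k-2)\rho}.\tag{29}$$

Suppose that $k=|\hat\omega|\ge N/2$. For $\rho\ge0$, Theorem 4.3 applies with $\kappa=k/(k-1)$. Then $1-\frac1{2\kappa}=\frac12+\frac1{2k}$. The identity in (26) gives $1-c(\kappa)\ge(1-c(1))/\kappa$, so $c(\kappa)\le c(1)+\frac1{2k}$. Thus both bounds for $|\hat\omega|$ in Case 1 remain valid when increased by 1, however close $\rho$ is to 1.

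*Case 3: $R^{-1}$ has no positive off-diagonal entry.* This is the MTP$_2$ condition for a normal distribution [KR]. Deleting variable $j$ replaces the entries $\Theta_{ik}$ of the inverse by $\Theta_{ik}-\Theta_{ij}\Theta_{jk}/\Theta_{jj}$, so the condition passes to every $R_\omega$.

Thus $I-C_\omega$ has nonnegative entries, and its eigenvalues are less than 1. By the Perron-Frobenius theorem they also exceed $-1$; this is the walk-summability observation of [MJW]. Therefore $\kappa(R)<2$, and

$$|\hat\omega|<\tfrac34N+2.\tag{30}$$

Changing the signs of variables does not affect $\kappa(R)$. Hence (30) also holds whenever $R^{-1}$ is tridiagonal, as it is for a first-order autoregression. $\square$

**5. Some asymptotic power comparisons.** Fix $\alpha\in(0,\frac12]$ and let $N\to\infty$. The examples below involve noncentralities of the form

$$\Lambda_N(m)=\frac{t_Nm}{1-\tau_Nm/N},\qquad0<t_N\to t\in[0,\infty),\quad\tau_N\to\tau\in[0,1).\tag{31}$$

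For $0\le y<1$, define $u=u(y)\ge0$ and $\Xi(y)$ by

$$u(1+u)=\frac{t(1+yu)}{1-\tau y},\qquad\Xi(y)=\frac{(1-\tau y)(1+yu)h(u)}{1-y}.\tag{32}$$

**Lemma 5.1.** The function $\Xi$ is strictly increasing, and $\Xi(y_0)=1$ for a unique $y_0\in(0,1)$. If $0<y_1<y_0<y_2<y_3<1$, there is an integer $m_0$ such that, for all large $N$, the power $\pi(\Lambda_N(m),m)$ increases strictly on $[m_0,y_1N]$ and decreases strictly on $[y_2N,y_3N]$.

**Proof.** If $t=0$ then $u=0$, and $\Xi$ increases because $\tau<1$. If $t>0$, put

$$e_1=\frac\tau{1-\tau y},\qquad e_2=\frac u{1+yu},\qquad e_3=\frac u{1+u}-\frac{yu}{1+yu}=\frac{(1-y)e_2}{1+u}.$$

Logarithmic differentiation in (32) gives $u'/u=(e_1+e_2)/(1+e_3)>0$. Since $(1+u)h(u)$ increases, $uh'(u)/h(u)\ge-u/(1+u)$. Hence

$$(\log\Xi)'\ge\frac1{1-y}-e_1+e_2-e_3\frac{u'}u=\Big(\frac1{1-y}-e_1\Big)+\frac{e_2-e_1e_3}{1+e_3}.$$

Both terms are positive because $e_1<1/(1-y)$. Also $\Xi(0)\le\frac12$ and $\Xi(1-)=\infty$, so $y_0$ exists.

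By (8), the derivative of $\pi(\Lambda_N(m),m)$ has the sign of $1-(1-\tau_Ny)mr$. The law of large numbers gives $F\to1$ as $\min(m,n)\to\infty$. By Proposition 2.4, therefore, $(1-\tau_Ny)mr-\Xi(y)\to0$ as $m,N\to\infty$ with $y=m/N\le y_3$. The assertion follows. $\square$

Three standard facts will also be used. First, for integer $m$ the Neyman-Pearson lemma gives

$$\pi(\lambda,m)\le\Phi(\sqrt\lambda-z_\alpha),\tag{33}$$

where $\Phi$ is the standard normal distribution function. Second, by the law of large numbers, $\pi(\lambda,m)\to1$ if $\min(m,n)\to\infty$ and $\lambda/m$ has a positive limit.

Third, put $\sigma^2=2/m+2/n$. If $\min(m,n)\to\infty$ and $\lambda/m=O(\sigma)$, then $[(n/m)f_{m,n}(\lambda)-1-\lambda/m]/\sigma$ is asymptotically standard normal. Hence for fixed $P=1-\beta\in(\alpha,1)$,

$$F=1+(z_\alpha+o(1))\sigma,\qquad\lambda_P(m)/m=(z_\alpha+z_\beta+o(1))\sigma.\tag{34}$$

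**Example 5.2.** Let $R=I_p$ with $p\ge N-1$, and let $N\gamma_j^2=t_N$ for every $j$. Then $\Lambda_\omega=t_N|\omega|$.

*Case 1: $t_N=t>0$ is fixed.* By (33), subsets of bounded size have power bounded away from 1, whereas $\hat\pi\to1$. By Theorem 4.3, $|\hat\omega|/N$ is eventually bounded away from 1. Lemma 5.1 therefore gives $|\hat\omega|/N\to y_0$. Solving $\Xi(y_0)=1$ with $\tau=0$, we find

$$\frac{|\hat\omega|}N\to\frac{1-h(u)}{1+uh(u)},\qquad\text{where }\ t=2u-\log(1+u).\tag{35}$$

This limit exceeds $\frac12$ for *every* $t>0$, because $\log(1+u)>2u/(2+u)$. It tends to $\frac12$ both as $t\to0$ and as $t\to\infty$, so neither extreme reveals the excess. Its maximum is $c(1)$, attained numerically near $t=3.3$.

*Case 2: $t_N$ is chosen so that $\hat\pi=P=1-\beta$, a fixed number in $(\alpha,1)$.* We prove (7). Here $t_N=\min_{1\le k<N}\lambda_P(k)/k$, and the oracle sizes are exactly the minimizing integers $k$.

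By (34), $t_N=O(N^{-1/2})$. By (33), $\lambda_P(k)\ge(z_\alpha+z_\beta)^2>0$, so $k\to\infty$. Theorem 4.3 gives $N-k\to\infty$. Thus (34) applies at $m=k$. Since $\sigma^2=2/[Ny(1-y)]$, comparison with $m=\lfloor N/2\rfloor$ shows that $k/N\to\frac12$.

The function $\lambda_P(m)/m$ is no larger at $k$ than at $k\pm1$, so it has a stationary point $m\in(k-1,k+1)$. At this point $mr=1$ by (9). Also $\sigma\sim\sqrt{8/N}$, and $u=(z_\alpha+z_\beta+o(1))\sigma$ by (15) and (34). Expansion of (14) gives

$$W(F,u)=\frac12+\frac{F-1}6-\frac u3+O(N^{-1}).$$

Proposition 2.4 now yields

$$1-y=(1+yu)W(F,u)+O(N^{-1})=\frac12+\frac{(z_\alpha-z_\beta)\sigma}{12}+o(\sigma),$$

which is (7). If $P>1-\alpha$ then $z_\beta>z_\alpha$, so $|\hat\omega|-N/2\to\infty$. Thus for $\kappa=1$, the threshold $1-\alpha$ in (6) cannot be replaced by any larger constant. $\square$

**Example 5.3.** Fix $\kappa\ge1$ and $y_1\in(1-\frac1\kappa,\,c(\kappa))$. Put

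$$p=2l=2\lfloor y_1N/2\rfloor,\qquad\tau=\frac{1-1/\kappa}{y_1}\in[0,1).$$

We show that for all large $N$ there is an alternative with $\kappa(R)\le\kappa$ at which the oracle uses all $p$ variables. For any prescribed $t_N$, Cases 1 and 2 below supply alternatives such that $\tau_N\to\tau$ and

$$\Lambda_\omega\le\Lambda_N(|\omega|)\ \text{ for all }\omega,\quad\text{with equality when }|\omega|=p.\tag{36}$$

Since $y_1<c(\kappa)$, there is $u>0$ with $(1+y_1u)h(u)<\kappa(1-y_1)$. Choose $t_N=t=u(1+u)/[\kappa(1+y_1u)]$. Then $u(y_1)=u$ and $\Xi(y_1)<1$. By Lemma 5.1, $\pi(\Lambda_N(m),m)$ increases strictly on $[m_0,p]$. It tends to 1 at $m=p$, and by (33) it is bounded away from 1 for integers $m\le m_0$. Hence $|\hat\omega|=p$ for large $N$.

Suppose in addition that $\alpha<\frac12$ and $y_1<1-\frac1{2\kappa}$. We may then instead choose $t_N$ so that $\pi(\Lambda_N(p),p)=1-\alpha$. Now $t_N\to0$ by (34), and $\Xi(y_1)=1/[2\kappa(1-y_1)]<1$. The powers for integers $m\le m_0$ tend to $\alpha$. Again $|\hat\omega|=p$ for large $N$, this time with $\hat\pi=1-\alpha$.

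*Case 1: negative intraclass correlation.* Let every $\gamma_j$ equal $\delta$, and let every correlation equal

$$\rho=-\frac{\kappa-1}{1+(p-2)\kappa}.$$

This is feasible once $p>\kappa$, and (29) gives $\kappa(R)=\kappa$. For $|\omega|=m$ we have $\Lambda_\omega=N\delta^2m/[1+(m-1)\rho]$. So (36) holds with

$$t_N=\frac{N\delta^2}{1-\rho},\qquad\tau_N=\frac{N(\kappa-1)}{(p-1)\kappa}\to\tau.$$

Therefore the coefficient of $N$ in (5) cannot be lowered, and for $\alpha<\frac12$ neither can the coefficient in (6). For $\kappa>1$ these extremal alternatives belong to the family in Case 1 of [P, Examples 2.2 and 3.2].

*Case 2: total positivity.* Let $\kappa<2$, let $\mathbf e=(1,\dots,1)':l\times1$, and take

$$\Sigma^{-1}=\Theta=I_p-\frac{\kappa-1}l\begin{pmatrix}0&\mathbf{ee}'\\\mathbf{ee}'&0\end{pmatrix},\qquad\mu=\delta\begin{pmatrix}\mathbf e\\-\mathbf e\end{pmatrix}.$$

Then $\Theta$ is positive definite, the distribution is MTP$_2$, and $\Theta\mu=\kappa\mu$. The full set has noncentrality $N\delta^2\kappa p$.

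Let $\bar\omega$ be the complement of $\omega$, with $j=p-m\ge1$ members. Then $\mu_{\bar\omega}'\Theta_{\bar\omega}\mu_{\bar\omega}\le\delta^2[j+(\kappa-1)j^2/p]$. The partitioned inverse formula and the Cauchy-Schwarz inequality give

$$\frac{\Lambda_\omega}N=\kappa p\delta^2-\kappa^2\mu_{\bar\omega}'(\Theta_{\bar\omega})^{-1}\mu_{\bar\omega}\le\kappa p\delta^2-\frac{\kappa^2\delta^2j}{1+(\kappa-1)j/p}=\frac{\delta^2m}{1-(1-1/\kappa)m/p}.$$

So (36) holds with $t_N=N\delta^2$ and $\tau_N=(1-1/\kappa)N/p$. Since $c(\kappa)\to\frac34$ as $\kappa\uparrow2$, the constant $\frac34$ in (30) is best possible within the MTP$_2$ class. $\square$

**6. Concluding remarks.** Theorem 4.3 gives an asymptotically sharp range of $i$ for which $A_\alpha(i)$ contains no alternative with $\kappa(R)\le\kappa$. Its proof uses only the form of (2). It therefore also covers the two-sample $T^2$-test with a common covariance matrix, with $N=N_1+N_2-1$.

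The theorem compares tests based on fixed subsets. It does not describe the power of a test whose subset is selected from the same data, nor does it decide whether $A_\alpha(1)$ and $A_\alpha(2)$ are substantial. Two further questions are left open.

*The odd-sample problem.* If $R=I_p$, $N$ is odd, and $\hat\pi\le1-\alpha$, can $\lceil N/2\rceil$ be replaced by $\lfloor N/2\rfloor$?

*The multi-sample problem.* What replaces $c(\kappa)$ for the classical MANOVA tests, whose power depends on several noncentrality parameters?

## References

[BS] Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* **6** 311-329.

[KR] Karlin, S. and Rinott, Y. (1983). M-matrices as covariance matrices of multinormal distributions. *Linear Algebra Appl.* **52/53** 419-438.

[LJW] Lopes, M. E., Jacob, L. J., and Wainwright, M. J. (2011). A more powerful two-sample test in high dimensions using random projection. arXiv:1108.2401.

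[MJW] Malioutov, D. M., Johnson, J. K., and Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* **7** 2031-2064.

[P] Perlman, M. D. (2019). On the feasibility of parsimonious variable selection for Hotelling's $T^2$-test. arXiv:1910.03669.

[Se] Segura, J. (2015). Sharp bounds for cumulative distribution functions. arXiv:1506.03740.

[Z] van Zwet, W. R. (1979). Mean, median, mode II. *Statist. Neerlandica* **33** 1-5.

## Appendix

**A. Earlier work on the cost of a variable.** The observation that additional variables can weaken the $T^2$-test goes back at least to Rao [R]. Das Gupta and Perlman [DGP] proved that, for $\lambda>0$, $\pi_\alpha(\lambda;m,n)$ decreases in $m$ and increases in $n$. They introduced the increment $g_\alpha\equiv g_\alpha(\lambda;m,n,i)>0$ determined by

$$\pi_\alpha(\lambda;m,n)=\pi_\alpha(\lambda+g_\alpha;m+i,n-i).$$

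Perlman [P, Appendix] suggests that the difficulty of computing $g_\alpha$ may have kept it out of use in variable selection.

After [LJW], the choice of half the sample size was supported numerically by Thulin [T] for random subsets. Frostig and Benjamini [FB] reached it from the local asymptotic power. Srivastava, Li, and Ruppert [SLR, §4.1] noted the difficulty of maximizing the exact power of a projected test, and instead chose the dimension that minimizes the critical value $F$. The analogous peak in the accuracy of linear discrimination was studied by Jain and Waller [JW], using an approximation to the error rate.

**Remark A.1.** With $P=\pi_\alpha(\lambda;m,n)$, equation (9) gives

$$\lambda+g_\alpha(\lambda;m,n,i)=\lambda\exp\int_m^{m+i}r(\lambda_P(v),v)\,dv.$$

So Proposition 2.2 is a differential equation for the increment of [DGP]. If $m\ge n$ and $\alpha<P\le1-\alpha$, then (22) gives

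$$g_\alpha(\lambda;m,n,i)>\lambda\left[\sqrt{\frac{(m+i)\,n}{m\,(n-i)}}-1\right],\qquad0<i<n.$$

The right side is the increment predicted by the asymptotic power formula of [BS]. In this range, that prediction is therefore a strict lower bound at every sample size.

## Additional References for the Appendix

[DGP] Das Gupta, S. and Perlman, M. D. (1974). Power of the noncentral $F$-test: effect of additional variates on Hotelling's $T^2$-test. *J. Amer. Statist. Assoc.* **69** 174-180.

[FB] Frostig, T. and Benjamini, Y. (2019). Testing the equality of multivariate means when $p>n$ by combining the Hotelling and Simes tests. arXiv:1912.10472.

[JW] Jain, A. K. and Waller, W. G. (1978). On the optimal number of features in the classification of multivariate Gaussian data. *Pattern Recognition* **10** 365-374.

[R] Rao, C. R. (1949). On some problems arising out of discrimination with multiple characters. *Sankhyā* **9** 343-366.

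[SLR] Srivastava, R., Li, P., and Ruppert, D. (2014). RAPTT: an exact two-sample test in high dimensions using random projections. arXiv:1405.1792.

[T] Thulin, M. (2013). A high-dimensional two-sample test for the mean using random subspaces. arXiv:1304.4564.
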